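# The Arrow of Time in Linear Additive Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary Markov process read backwards is a Markov process of the same order. We ask when a linear additive Markov process (LAMP) read backwards is a LAMP. We answer this for every finite ergodic matrix and every history distribution, of finite or infinite support.

Apart from trivial cases there are exactly three families: Pólya urn processes, symmetric two-state processes with at most four specially placed lags, and a family of irreversible walks on a triangle. None has infinite memory.

For every other LAMP of finite order, maximum likelihood recovers the direction of time from one trajectory. The effect can be large. For a symmetric matrix on $n$ states, reversing the data can raise the best perplexity by a factor of $n^{1/8}/4$, even if the backward model has a separate matrix for each lag.

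## 1. Introduction

An $N$-gram model has no preferred direction: on a long stationary sequence, its best perplexity is the same forwards and backwards. Kumar, Raghu, Sarlós and Tomkins [7] proposed LAMP as a compact substitute for such models. It draws a lag from a distribution $w$, recalls the state visited that long ago, and moves from there according to a matrix $P$. We ask whether the symmetry between past and future survives this compression.

**Basic intuition.** Join each time to the earlier time that it recalls. In the resulting forest, every vertex has one parent but may have many children. Forward prediction averages over the possible parents, which gives a sum. Backward prediction combines evidence from the possible children, which suggests a product. So the reversal should be a LAMP only when some cancellation occurs.

**An overview of the answer.** Theorem 4 lists every such cancellation. Reversibility of $P$ is far from sufficient, and it is also not necessary. For example, let $P$ take the steps $-1,0,1$ on $\mathbb Z_3$ with probabilities $1/7,2/7,4/7$, and let $w$ be any distribution on $\{1,2\}$. The reversal is exactly the LAMP that rotates the other way. Walks of this kind are the only nontrivial irreversible examples.

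**Theoretical tools.** We first show that a LAMP that is also additive backwards is additive on every finite window. This rules out infinite memory. A spectral argument then identifies the backward parameters, and the problem reduces to one equation on triples of states and one scalar recursion. We solve both.

**Learning the direction.** It follows that one can fit a LAMP to a sequence and to its reversal, and keep the better fit. Outside our list, this eventually selects the true direction (Theorem 16). The two perplexities can differ by a power of the number of states (Theorem 17).

## 2. Related Work

LAMP has the same transition rule as Raftery's mixture transition distribution model [11]. When $P$ either copies its input or resamples it, one obtains the discrete autoregressions of Jacobs and Lewis [6]. De Santis and Piccioni [4] characterize uniqueness for infinite memory, and Sturmfels [13] studies the geometry of the likelihood.

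The closest work concerns binary additive chains. Usatenko et al. [14] compute the stationary law when the memory function is constant. Apostolov et al. [2] identify classes of reversible ("isotropic") binary chains, including, to leading order, weakly correlated additive ones. Some two-state entries of our list are therefore known. We know of no earlier classification for arbitrary weights, even on two states, and of no treatment of reversals that are a different LAMP.

For linear time series with independent noise, Weiss [15] showed that reversibility is essentially a Gaussian property. Peters et al. [10] and Bauer et al. [3] use this asymmetry to detect the direction of time. These results do not apply to LAMP, whose innovations are uncorrelated but dependent. Anděl [1] describes the reversal of a vector autoregression at the level of covariances, and Schweer [12] treats integer-valued autoregressions.

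Our Lemma 12 parallels the theorem of Li, Shiga and Yao [8] that reversible Fleming–Viot processes have parent-independent mutation. We borrow two tools from linear prediction: alternating projections, as used by Inoue and Kasahara [5], and the Levinson–Durbin–Whittle recursion [16]. Finally, Papadopoulos et al. [9] observe a gap between forward and backward perplexity in language models. For LAMP, we determine exactly when there is such a gap.

## 3. Reversing a LAMP

### 3.1 Background

Let $\mathcal X$ have $n$ states. Let $P$ be an ergodic (irreducible and aperiodic) stochastic matrix on $\mathcal X$, with stationary distribution $\pi$. Write
$$p_{xy}=P(x,y)/\pi(y),\qquad P^*(y,x)=\pi(x)\,p_{xy}.$$
Every row and column of $p$ has $\pi$-mean one. The stochastic matrix $P^*$ is the adjoint of $P$ in $L^2(\pi)$, and $P$ is *normal* if $PP^*=P^*P$.

Let $w$ be a distribution on the positive integers, with support $S$ and *order* $k=\sup S\le\infty$.

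### 3.2 Process definition

**Definition 1 (LAMP).** $\mathsf{lamp}(w,P)$ is the stationary process $(X_t)_{t\in\mathbb Z}$ with
$$\Pr[X_t=y\mid X_s,\ s<t]=\sum_i w_i\,P(X_{t-i},y).\tag{1}$$

To construct it, draw independent lags $W_t\sim w$ and call $t-W_t$ the parent of $t$. Then run the stationary chain $P$ down each tree of this forest, independently for different trees. For ergodic $P$, the law satisfying (1) is unique [4].

**Definition 2 (Two-way LAMP).** A LAMP is *two-way* if $(X_{-t})$ satisfies (1) for some distribution $w'$ and some stochastic matrix $Q$.

A LAMP is *trivial* if $|S|=1$ or all rows of $P$ are equal. It then consists of independent interleaved Markov chains, and so it is two-way.

### 3.3 The classification

**Definition 3 (Copy and rotor matrices).** Partition $\mathcal X$ into blocks, and let $[x]$ be the block of $x$.

$P$ is a *copy matrix* if there are at least two blocks and, for some $\lambda\ne0$ of either sign,
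$$p_{xy}=1-\lambda+\lambda\,\frac{\mathbf 1\{[x]=[y]\}}{\pi([y])}.$$
It is *balanced* if there are exactly two blocks, each of mass $1/2$.

$P$ is a *rotor* if there are three blocks of mass $1/3$, indexed by $\mathbb Z_3$, and for some positive $r\ne1$,
$$p_{xy}=\frac{3r^{j}}{r^{-1}+1+r}\qquad\text{when } [y]-[x]\equiv j,\quad j\in\{-1,0,1\}.$$

**Theorem 4.** *A nontrivial $\mathsf{lamp}(w,P)$ is two-way if and only if $k<\infty$ and one of the following holds, where $d$ and $a<b$ denote positive integers.*

* **Urn.** *$P$ is a copy matrix, $S=\{d,2d,\dots,k\}$, and the weights on $S\setminus\{k\}$ are all equal.*
* **Coin.** *$P$ is a balanced copy matrix, and $S=\{a,b\}$, or $S=\{a,b,a+b\}$, or $S=\{d,2d,3d,4d\}$ with $w_d=w_{3d}$.*
* **Rotor.** *$P$ is a rotor and $S=\{d,2d\}$.*

*In each case the reversal is $\mathsf{lamp}(w,P^*)$. It has the same law as the original process exactly in the urn and coin cases.*

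### 3.4 Key features

(i) With five or more lags, only urns remain.

(ii) If $k\ge4$ and $w_1>\dots>w_k$, no nontrivial LAMP is two-way. This covers the initial weights $w_i\propto0.8^i$ of [7].

(iii) Every ergodic $2\times2$ matrix with distinct rows is a copy matrix. So all two-state LAMPs of order two are reversible, and one of order three is reversible exactly when $w_1=w_2$ or $P$ is symmetric.

(iv) For normal $P$, the best *linear* backward predictor always has LAMP form (Lemma 9). The obstruction is then invisible in pair correlations.

## 4. Analysis of the Reversal

This section proves Theorem 4. From Lemma 6 on, the LAMP is assumed nontrivial.

### 4.1 Linear structure

**Lemma 5.** *Every finite word of length at most $k$ has positive probability. If $k<\infty$, the Markov chain of length-$k$ windows is ergodic.*

*Proof.* Take $\ell\in S$, and take $j$ such that all entries of $P^j$ are at least some $\delta>0$. With probability $w_\ell^{j\ell}$, the next $j\ell$ lags all equal $\ell$. Given this event and any past, the last $\ell$ of these states spell any given word with probability at least $\delta^\ell$. ∎

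Let $H\subset L^2(\pi)$ be the space of real functions of mean zero, complexified when we use Fourier series. On $H$, the operator $P$ is nonzero and has spectral radius less than one. For $I\subseteq\mathbb Z$, let $L_I$ be the closed span of $\{f(X_t):t\in I,\ f\in H\}$, and put $L=L_{\mathbb Z}$.

The innovations
$$\epsilon_t(f)=f(X_t)-\sum_i w_i\,Pf(X_{t-i})$$
are martingale differences. Define $\Sigma$ on $H$ by $\langle f,\Sigma g\rangle=E[\epsilon_0(f)\epsilon_0(g)]$. For $|z|=1$, put
$$w(z)=\sum_i w_iz^i,\qquad A(z)=I-w(z)P,\qquad F=(A^{-1})^*\,\Sigma\,A^{-1}.$$
Integrals below are over the unit circle, with total mass one.

**Lemma 6.** *$\Sigma$ is positive definite. For a summable sequence $(f_t)$ in $H$ with transform $\hat f(z)=\sum_t f_tz^{-t}$,*
$$E\Big|\sum_t f_t(X_t)\Big|^2=\int\langle\hat f,F\hat f\rangle.\tag{2}$$
*This lies between two positive constant multiples of $\sum_t\|f_t\|^2$. In particular, each element of $L$ has unique square-summable coefficients.*

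*Proof.* Take $i<j$ in $S$. By Lemma 5, $(X_{-i},X_{-j})$ takes every pair of values. So if $\epsilon_0(f)=0$, then $f$ is constant on the union of the supports of any two rows of $P$. Hence $f=0$.

The transform of $\epsilon_t(g)$ is $z^{-t}A(z)g$, and $A^{-1}=\sum_j w(z)^jP^j$ has summable coefficients. Thus $\sum f_t(X_t)=\sum\epsilon_t(g_t)$ with $\hat g=A^{-1}\hat f$, and Parseval's identity gives (2). The bounds hold because $F$ is continuous and positive definite. ∎

### 4.2 Finite windows

Call the reversal *additive* if $E[g(X_0)\mid X_1,X_2,\dots]\in L_{[1,\infty)}$ for all $g\in H$. A two-way LAMP has an additive reversal.

**Lemma 7.** *If the reversal is additive, then $E[Y\mid X_a,\dots,X_b]\in L_{[a,b]}$ for every $Y\in L$.*

*Proof.* By iterating (1), conditioning on $(X_t)_{t\le b}$ maps $L$ into $L_{(-\infty,b]}$. On $L$ it is therefore the orthogonal projection onto that space. Likewise, conditioning on $(X_t)_{t\ge a}$ is the projection onto $L_{[a,\infty)}$.

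By von Neumann's theorem, alternating two orthogonal projections converges to the projection onto the intersection of their ranges. Here the intersection is $L_{[a,b]}$, by Lemma 6. Neither projection changes the conditional expectation given $X_a,\dots,X_b$, so the limit equals that conditional expectation. ∎

For an additive reversal we can therefore define operators $\Phi_i^m,\Psi_i^m$ on $H$, zero for $i>m$, by
$$E[f(X_m)\mid X_0,\dots,X_{m-1}]=\sum_i\Phi^m_if(X_{m-i}),$$
$$E[g(X_0)\mid X_1,\dots,X_m]=\sum_i\Psi^m_ig(X_i).$$
Put $R_m=\Phi^m_m$, $R'_m=\Psi^m_m$ and $M=(X_1,\dots,X_{m-1})$. Computing $\operatorname{Cov}(g(X_0),f(X_m)\mid M)$ from each end gives
$$\operatorname{Cov}\big(g(X_0),R_mf(X_0)\mid M\big)=\operatorname{Cov}\big(R'_mg(X_m),f(X_m)\mid M\big).\tag{3}$$

**Lemma 8.** *If the reversal is additive, then $k<\infty$.*

*Proof.* Suppose $k=\infty$. By martingale convergence and Lemma 6, the sequences $\Phi^m$ and $\Psi^m$ converge in $\ell^2$. For fixed $i$ this gives
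$$\Phi^{m-1}_i\to w_iP,\qquad \Psi^{m-1}_{m-i}\to0.$$
If $R_m=0$ then $\Phi^m=\Phi^{m-1}$. Since $S$ is infinite, $R_m\neq0$ for infinitely many $m$.

Taking expectations in (3) gives
$$\langle g,\Sigma'_mR_mf\rangle=\langle R'_mg,\Sigma_mf\rangle,\tag{4}$$
where $\Sigma'_m$ and $\Sigma_m$ are the mean conditional covariances of $X_0$ and $X_m$ given $M$. By Lemmas 6 and 7, these operators and their inverses are uniformly bounded. Hence $\|R_m\|\le C\|R'_m\|$ for a constant $C$. Also $\Sigma_m\to\Sigma$.

Along a subsequence, $R'_m/\|R'_m\|\to R'\ne0$. Choose $g$ with $h=R'g\ne0$. If $Ph=0$, then $R_mh=0$ for all $m$, and (4) gives $\langle h,\Sigma h\rangle=0$, which is impossible. So $Ph\ne0$.

By Lemma 5, (3) holds for every word $M$. Take $f=h$, and write each covariance as the mean of a product minus the product of the means. By Lemma 7, the means of the products are sums of functions of single letters of $M$.

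Fix distinct $i,j\in S$. Expand both sides in the product space $L^2(\pi^{\otimes(m-1)})$, and compare the components in $H\otimes H$ at positions $m-i$ and $m-j$. With superscripts $m-1$ omitted, we get
$$\Psi_{m-i}g\otimes\Psi_{m-j}R_mh+\Psi_{m-i}R_mh\otimes\Psi_{m-j}g=\Phi_iR'_mg\otimes\Phi_jh+\Phi_ih\otimes\Phi_jR'_mg.$$
Dividing by $\|R'_m\|$ and passing to the limit gives $0=2w_iw_j\,Ph\otimes Ph$, a contradiction. ∎

### 4.3 The backward parameters

**Lemma 9.** *If $P$ is normal, the orthogonal projection of $g(X_0)$ onto $L_{[1,\infty)}$ is $\sum_i w_iP^*g(X_i)$.*

*Proof.* Take an orthonormal eigenbasis of $P$ on $H$, and let $f,f'$ be distinct members. Given the forest, the covariance of $f(X_s)$ and $f'(X_t)$ is zero if $s,t$ lie in different trees. Otherwise it is $\langle P^af,P^bf'\rangle=0$, where $a,b$ are the distances to the last common ancestor.

So $F$ is diagonal in this basis, and hence so are $A$ and $\Sigma$. Therefore $FA^*=\Sigma A^{-1}$, which contains only nonnegative powers of $z$. The variable $g(X_0)-\sum_i w_iP^*g(X_i)$ has transform $A^*g$. Its inner product with any $f(X_t)$ is $\int z^t\langle f,\Sigma A^{-1}g\rangle$, which vanishes for $t\ge1$. ∎

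**Lemma 10.** *If $\mathsf{lamp}(w,P)$ is two-way, then $P$ is normal and the reversal is $\mathsf{lamp}(w,P^*)$.*

*Proof.* Let $w',Q$ be the backward parameters. Stationarity gives $\pi Q=\pi$, so $Q$ acts on $H$. Put $B(z)=I-w'(1/z)Q$. Backward innovations at distinct times are uncorrelated, so $B^*FB$ is a constant $\Sigma'$. It is positive definite by Lemma 6. With $K=\Sigma^{-1}$ and $K'=(\Sigma')^{-1}$,
$$AKA^*=F^{-1}=BK'B^*.\tag{5}$$
Let $\rho_j=\sum_i w_iw_{i+j}$, and define $\rho'_j$ similarly. For $j\ge1$, the coefficients of $z^j$ in (5) give
$$w_jPK-\rho_jPKP^*=w'_jK'Q^*-\rho'_jQK'Q^*.\tag{6}$$

The adjoint of $P$ for the inner product $\langle f,\Sigma g\rangle$ is $P^\dagger=KP^*K^{-1}$. We claim that $P$ commutes with $P^\dagger$. If $PK$ is self-adjoint, then $P^\dagger=P$ and the claim holds.

Otherwise, take the skew-adjoint part of (6), which removes the terms with $\rho_j$ and $\rho'_j$. Summing over $j$ shows that $PK$ and $K'Q^*$ have the same nonzero skew-adjoint part. Hence $w'=w$.

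By Lemma 8 we may now put $j=k$ in (6), which gives $PK=K'Q^*$. Since $|S|\ge2$, some $j\ge1$ has $\rho_j>0$, so $PKP^*=QK'Q^*$. The constant term of (5) then gives $K=K'$. Thus $Q=P^\dagger$, and $PKP^*=QKQ^*$ reads $PP^\dagger=P^\dagger P$. This proves the claim.

So $P$ has a $\Sigma$-orthogonal eigenbasis. Distinct members $f,g$ satisfy $\langle f,F(z)g\rangle=0$ for all $z$, and integrating gives $\langle f,g\rangle=0$. Hence $P$ is normal, and Lemma 9 identifies the reversal. ∎

From now on $k<\infty$. Let $\nu$ be the law of $k$ consecutive states, which is positive by Lemma 5. If the LAMP is two-way, factoring the law of $k+1$ states in both directions gives the *balance equation*
$$\nu(x_0,\dots,x_{k-1})\,\pi(x_k)\sum_i w_i\,p_{x_{k-i}x_k}=\nu(x_1,\dots,x_k)\,\pi(x_0)\sum_i w_i\,p_{x_0x_i}.\tag{7}$$

Conversely, suppose some probability vector $\nu$ satisfies (7). Summing over $x_0$ shows that it is the stationary window law. Since $X_0$ is independent of $(X_t)_{t>k}$ given $X_1,\dots,X_k$, equation (7) then says that the reversal is $\mathsf{lamp}(w,P^*)$.

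### 4.4 Determining the matrix

In this subsection and the next, the LAMP is two-way. Put $\tau=w_k$ and $\sigma=1-w_k$. Both are positive.

**Lemma 11.** *For all states $a,b,c$,*
$$p_{ab}=p_{bc}\quad\text{or}\quad p_{ab}\,p_{bc}=p_{bb}\,p_{ac}.\tag{T}$$
*Moreover, if $p_{ac}=0$, then $p_{ca}=p_{aa}=p_{cc}=0$, and rows $a$ and $c$ have the same zeros.*

We write $\mathrm T(a,b,c)$ for this instance of (T), and call the second statement the *zero rule*.

*Proof.* Fix $b$ and apply (7) to the word $a\,b^{k-1}c$. This gives
$$u(a)(\sigma p_{bc}+\tau p_{ac})=v(c)(\sigma p_{ab}+\tau p_{ac}),\tag{8}$$
where $u(a)=\nu(ab^{k-1})/\pi(a)$ and $v(c)=\nu(b^{k-1}c)/\pi(c)$ are positive, and $u(b)=v(b)$. The cases $c=b$ and $a=b$ read
$$u(a)(\sigma p_{bb}+\tau p_{ab})=u(b)p_{ab},\qquad v(c)(\sigma p_{bb}+\tau p_{bc})=u(b)p_{bc}.$$
Multiply (8) by these two brackets and substitute:
$$p_{ab}(\sigma p_{bb}+\tau p_{bc})(\sigma p_{bc}+\tau p_{ac})=p_{bc}(\sigma p_{bb}+\tau p_{ab})(\sigma p_{ab}+\tau p_{ac}).\tag{9}$$
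The two sides differ by $\sigma\tau(p_{ab}-p_{bc})(p_{bb}p_{ac}-p_{ab}p_{bc})$, which proves (T).

If $p_{ac}=0$, then (8) shows that $p_{ab}=0$ exactly when $p_{bc}=0$. Taking $b=a$ and $b=c$ gives $p_{aa}=p_{cc}=0$. The same equivalence for the pair $(c,c)$ says that $p_{bc}=0$ exactly when $p_{cb}=0$. The zero rule follows. ∎

**Lemma 12.** *If $p$ is symmetric, then $P$ is a copy matrix.*

*Proof.* We first show that each row takes at most one value other than its diagonal entry. Suppose that $x=p_{ba}$, $y=p_{bc}$ and $p_{bb}$ are distinct, and put $z=p_{ac}$. The zero rule gives $x,y>0$. Then $\mathrm T(a,b,c)$ gives $xy=p_{bb}z$, so $p_{bb},z>0$ and $z\ne x$. Next, $\mathrm T(b,a,c)$ gives $p_{aa}=x^2/p_{bb}$.

We claim that $p_{ae}=x\,p_{be}/p_{bb}$ for all $e$. If $p_{be}\ne x$, this is $\mathrm T(a,b,e)$. If $p_{be}=x$, then $\mathrm T(c,b,e)$ gives $p_{ce}=z$. In that case $\mathrm T(b,a,e)$ and $\mathrm T(c,a,e)$ place $p_{ae}$ in both $\{x,p_{aa}\}$ and $\{z,p_{aa}\}$, so $p_{ae}=p_{aa}$, as claimed. Rows $a$ and $b$ both have mean one, so $x=p_{bb}$, a contradiction.

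We next show that $p_{ab}=p_{bb}$ forces rows $a$ and $b$ to be equal. Suppose $p_{bb}>0$. Where $p_{bc}\neq p_{bb}$, $\mathrm T(a,b,c)$ gives $p_{ac}=p_{bc}$. Elsewhere, $\mathrm T(b,a,c)$ gives $p_{ac}\in\{p_{bb},p_{aa}\}$. So the difference of the rows takes values in $\{0,p_{aa}-p_{bb}\}$. It has mean zero and therefore vanishes. If instead $p_{bb}=0$, the rows have the same zeros, one other value each, and mean one. Again they are equal.

Let the blocks be the classes of equal rows. There are at least two. If $[a]\ne[b]$, then $p_{ab}$ is the unique second value of both row $a$ and row $b$. So $p$ takes a single value, $1-\lambda$, on all pairs from different blocks. It is constant within each block, and the row means determine that constant. This gives Definition 3, with $\lambda\neq0$ by nontriviality. ∎

**Lemma 13.** *If $p$ is not symmetric, then $P$ is a rotor and $S=\{d,2d\}$.*

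*Proof. Step 1: asymmetric pairs.* Let $p_{ab}\neq p_{ba}$. Both are positive by the zero rule, and $\mathrm T(a,b,a)$ gives $p_{ab}p_{ba}=p_{aa}p_{bb}$. Name the states so that $p_{aa}\le p_{bb}$. Let $\xi>\eta$ be the two numbers $p_{ab}/p_{aa}$ and $p_{ba}/p_{aa}$. Then $1/\xi\le\eta<\xi$.

Multiply (7) over the $k+1$ windows of the word $a^k\,b\,a^k$. The factors $\nu$ and $\pi$ cancel, leaving $G(\xi)=G(\eta)$, where
$$G(u)=u^{-1}\prod_{i\in S}(1-w_i+w_iu)=E\,u^{N-1}.$$
Here $N$ is a sum of independent Bernoulli$(w_i)$ variables. Since $\Pr[N=0]>0$, the function $G$ is strictly convex on $(0,\infty)$.

For integers $j\ge-1$ we have $\xi^j-\xi^{-j}\ge j(\xi-\xi^{-1})$, strictly when $j\ge2$. Since $EN=1$, it follows that $G(1/\xi)\le G(\xi)$, strictly when $|S|\ge3$. If $\eta>1/\xi$, strict convexity would give $G(\eta)<G(\xi)$. Hence $\eta=1/\xi$ and $|S|=2$. Every asymmetric pair thus satisfies
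$$p_{aa}=p_{bb}>0,\qquad p_{ab}\,p_{ba}=p_{aa}^2.\tag{10}$$

*Step 2: a triangle.* Fix one asymmetric pair, and rescale $p$ so that its diagonal entries are $1$. This preserves (T), and the rows still have a common mean. Let $r\neq1$ and $1/r$ be the off-diagonal entries of the pair. Write $a\to b$ whenever $p_{aa}=p_{bb}=1$, $p_{ab}=r$ and $p_{ba}=1/r$.

Let $a\to b$, and let $e$ be any state. Applying (T) to $(a,b,e)$ and $(b,a,e)$, and then to $(e,a,b)$ and $(e,b,a)$, gives
$$p_{ae}=r\,p_{be}\quad\text{or}\quad(p_{ae},p_{be})=(1/r,r),\tag{11}$$
$$p_{eb}=r\,p_{ea}\quad\text{or}\quad(p_{ea},p_{eb})=(r,1/r).\tag{12}$$
Suppose the second alternative of (11) holds. By (10), $p_{ea}$ and $p_{eb}$ lie in $\{r,1/r\}$, so their ratio is not $r$. Then (12) and (10) give $b\to e\to a$.

This alternative must occur for some $e$, since rows $a$ and $b$ have the same mean. So there are states, which we name by $\mathbb Z_3$, with $0\to1\to2\to0$.

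*Step 3: the other states.* If a state $e$ satisfied the first alternative of (11) for all three arrows, then $p_{0e}=r^3p_{0e}$. So $p_{0e}=0$, contradicting the zero rule. Hence $j-1\to e\to j+1$ for some $j\in\mathbb Z_3$.

Apply (11) to these two arrows and any state $f$. If $p_{j+1,f}\ne r$, then $p_{ef}=r\,p_{j+1,f}$. Otherwise $p_{ef}\in\{r^2,1/r\}$, so $p_{ef}\ne r$, and hence $p_{ef}=p_{j-1,f}/r$. The same formulas hold with $j$ in place of $e$, so rows $e$ and $j$ are equal. The transposed argument, using (12), shows that columns $e$ and $j$ are equal.

Thus $p$ is given on three blocks by the circulant with first row $(1,r,1/r)$. This circulant is invertible, since its eigenvalues are $1+r+1/r$ and two nonreal numbers. Equal row means therefore force equal block masses, and $P$ is a rotor.

*Step 4: the lags.* Write $S=\{j,k\}$, and suppose $j\ne k-j$. Fix the interior letters in (7), with $x_{k-j}=2$ and $x_j=0$. Let $x_0$ and $x_k$ range over $\{0,1\}$. Then (7) says that the matrices
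$$\begin{pmatrix}\sigma r+\tau&\sigma/r+\tau r\\ \sigma r+\tau/r&\sigma/r+\tau\end{pmatrix},\qquad\begin{pmatrix}1&\sigma+\tau r\\ 1/r&\sigma/r+\tau\end{pmatrix}$$
differ by positive row and column scalings. The second is singular, while the first has determinant $\sigma\tau(r+r^{-1}-r^2-r^{-2})\ne0$. This contradiction gives $k=2j$. ∎

### 4.5 Determining the weights

**Lemma 14.** *If $P$ is a copy matrix, then the urn or coin case of Theorem 4 holds.*

*Proof.* Fix a block of least mass. Let $Y_t=1$ if $X_t$ lies in it, and $Y_t=-1$ otherwise. The mean $\mu$ of $Y_t$ is zero exactly when $P$ is balanced. The process $Y$ is a nontrivial two-state LAMP with
$$E[Y_t\mid\text{past}]=\mu+\sum_i\lambda w_i(Y_{t-i}-\mu),\qquad|\lambda|<1.$$
It is reversible by Lemma 10.

Apply Section 4.2 to $Y$. Now $\Phi^m_i=\Psi^m_i$ is a scalar $\phi^m_i$, and $\phi^k=\lambda w$. Put $\kappa_m=\phi_m^m$. Conditioning the definition of $\Phi^m$ on $M$ gives the Levinson–Durbin recursion
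$$\phi^m_i=\phi^{m-1}_i-\kappa_m\phi^{m-1}_{m-i}\qquad(i<m).\tag{13}$$
In particular, $1-\sum_i\phi_i^m=(1-\kappa_m)(1-\sum_i\phi_i^{m-1})$. At $m=k$ this equals $1-\lambda\neq0$, so it is nonzero for all $m\le k$.

Suppose $m\le k$ and $\kappa_m\ne0$, and write $\phi=\phi^{m-1}$. Equation (3) says that $E[Y_0\mid M]^2=E[Y_m\mid M]^2$. By Lemma 5, this means that for all $y\in\{\pm1\}^{m-1}$,
$$\Big(\sum_i u_iy_i\Big)\Big(2\mu\Big(1-\sum_i\phi_i\Big)+\sum_i v_iy_i\Big)=0,$$
where $u_i=\phi_i-\phi_{m-i}$ and $v_i=\phi_i+\phi_{m-i}$.

Suppose some $u_i\neq0$. The linear terms give $\mu=0$. For $l\notin\{i,m-i\}$, the coefficients of $y_iy_l$ and $y_{m-i}y_l$ give $\pm u_iv_l+u_lv_i=0$. Thus $v_l=0$ and $u_lv_i=0$. Separating the cases $v_i=0$ and $v_i\ne0$, we find that one of the following always holds:

1. $\phi_i=\phi_{m-i}$ for all $i$;
2. $\mu=0$, and $\phi_i=-\phi_{m-i}$ for all $i$;
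3. $\mu=0$, and $\phi$ is supported in a pair $\{i,m-i\}$.

Say that a vector has *urn shape* or *coin shape* if the absolute values of its entries satisfy the corresponding condition on $w$ in Theorem 4. Vectors with at most one nonzero entry count as urn shaped. We show by induction that each $\phi^m$ has urn shape or, if $\mu=0$, possibly coin shape.

If $\kappa_m=0$, nothing changes. In case 3, the new support lies in $\{i,m-i,m\}$, which is allowed.

In cases 1 and 2, recursion (13) multiplies $\phi$ by a constant and appends an entry at $m$. If the resulting multiple of $\phi$ is zero, we are done. Otherwise we use the symmetry $|\phi_i|=|\phi_{m-i}|$:

* If $\phi$ has urn shape, all its nonzero entries have equal size, and $m$ is the next multiple of $d$. The result has urn shape.
* If the support is $\{a,b\}$, then $m=a+b$. The result has coin shape.
* If the support is $\{a,b,a+b\}$, then $b=2a$, $m=4a$ and $|\phi_a|=|\phi_{3a}|$. The result has coin shape.
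* If the support is $\{d,2d,3d,4d\}$ with $|\phi_d|=|\phi_{3d}|$, then $m=5d$ and all four sizes agree. The result has urn shape.

Taking $m=k$ proves the lemma. ∎

### 4.6 The three families are two-way

**Lemma 15.** *In each case of Theorem 4, the reversal is $\mathsf{lamp}(w,P^*)$.*

*Proof.* We may assume that the blocks are single states. Indeed, a solution of (7) for the blocks lifts to the states on multiplying by $\prod_i\pi(x_i)/\pi([x_i])$. For urns and rotors we may also take $d=1$, since the process consists of $d$ independent interleaved copies.

*Rotor.* Two steps in $\{-1,0,1\}$ are either equal or have their sum in $\{-1,0,1\}$. So (T) holds, and with it (9). The diagonal of $p$ is constant, so (9) is exactly (7) for
$$\nu(a,b)\propto\frac{p_{ab}}{\sigma p_{bb}+\tau p_{ab}}.$$

*Urn.* Give a word containing $n_y$ copies of each state $y$ the Pólya weight
$$\prod_y\ \prod_{j=0}^{n_y-1}\big((1-\lambda)\pi(y)+j\lambda w_1\big).$$
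For words of length $k$, each factor is positive, because $jw_1<1$, $(1-\lambda)\pi(y)>0$ and $(1-\lambda)\pi(y)+\lambda=P(y,y)\ge0$. Let $\nu$ be proportional to this weight.

If $x_0=x_k$, the two sides of (7) are identical. If $x_0\ne x_k$, both equal the weight of $x_0\cdots x_k$ times the normalizing constant.

*Coin.* For a finitely supported real vector $c$ with $\|c\|_1<1$, let $Y^c$ be the unique stationary $\pm1$ process with conditional mean $\sum_i c_iY_{t-i}$. Call $c$ *good* if it has at most two nonzero entries, or has support $\{a,b,a+b\}$, or has support $\{d,2d,3d,4d\}$ with $c_d=c_{3d}$. In the coin case, $\lambda w$ is good.

We show that $Y^c$ is reversible for good $c$, by induction on its largest lag $k$. The case $c=0$ is clear. Otherwise put $\kappa=c_k$ and
$$\phi_i=\frac{c_i+\kappa c_{k-i}}{1-\kappa^2}\quad(i<k),\qquad\alpha=\sum_i\phi_iy_i,\qquad\beta=\sum_i\phi_iy_{k-i}.$$
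Then $\|\phi\|_1\le(\|c\|_1-|\kappa|)/(1-|\kappa|)<1$. Either $\phi$ is supported in some $\{a,k-a\}$, or $k=4d$ and $\phi$ is supported in $\{d,2d,3d\}$ with $\phi_d=\phi_{3d}$. In both cases $\phi$ is good and $\alpha^2=\beta^2$.

Let $\nu'$ be the law of $k-1$ consecutive values of $Y^\phi$, and consider
$$\tfrac14\,\nu'(y_1,\dots,y_{k-1})\big[(1+y_0\alpha)(1+y_k\beta)+\kappa y_0y_k(1-\alpha^2)\big].\tag{14}$$
By induction $Y^\phi$ is reversible. So summing (14) over either $y_0$ or $y_k$ gives the law of $k$ consecutive values of $Y^\phi$. The bracket factors as
$$(1+y_0\alpha)\big(1+y_k[\beta+\kappa(y_0-\alpha)]\big)=(1+y_0\alpha)\Big(1+y_k\sum_i c_iy_{k-i}\Big).$$
Hence (14) is the stationary law of $k+1$ consecutive values of $Y^c$. Reversing the word preserves $\nu'$ and exchanges $\alpha$ with $\beta$, so it preserves (14). ∎

*Proof of Theorem 4.* Lemmas 8, 10 and 12–14 give necessity, and Lemma 15 gives sufficiency. By Lemma 6, $\mathsf{lamp}(w,P)$ and $\mathsf{lamp}(w,P^*)$ have the same law exactly when $P=P^*$. This holds for copy matrices and fails for rotors. ∎

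## 5. Learning the Direction

Given $X_1,\dots,X_T$ and an order $\ell$, let
$$\Lambda_T^+=\max_{v,Q}\ \sum_{t=\ell+1}^T\log\sum_{i=1}^{\ell}v_i\,Q(X_{t-i},X_t),$$
where $v$ ranges over distributions and $Q$ over stochastic matrices. Up to boundary terms, this is the objective of [7]. Let $\Lambda^-_T$ be the same maximum for the reversed sequence.

**Theorem 16.** *Let $X$ be $\mathsf{lamp}(w,P)$, of order at most $\ell<\infty$. Then $(\Lambda_T^+-\Lambda_T^-)/T$ converges almost surely to a constant $\Delta\ge0$. Moreover, $\Delta=0$ exactly when $X$ is trivial or appears in Theorem 4.*

*Proof.* Each normalized log-likelihood is a sum, over words of length $\ell+1$, of an empirical frequency times a nonpositive term. By Lemma 5 and the ergodic theorem, all frequencies are eventually within a factor $1\pm\varepsilon$ of the true probabilities. So each normalized maximum converges to the maximum expected log-likelihood. The latter is attained, by compactness and upper semicontinuity.

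The forward limit is minus the conditional entropy of $X_\ell$ given $X_0,\dots,X_{\ell-1}$. By stationarity, this entropy equals that of $X_0$ given $X_1,\dots,X_\ell$. Gibbs' inequality now gives $\Delta\ge0$, with equality exactly when some $(v,Q)$ reproduces the backward conditional law. The reversal is Markov of order at most $\ell$, so Theorem 4 says when this happens. ∎

The gap can be large even against the generalized model GLAMP of [7], whose backward predictions have the form
$$\hat q=\sum_{i\ge1}v_i\,Q_i(X_i,X_0).$$
We allow any distribution $v$ and any stochastic matrices $Q_i$. The perplexity of such a predictor is $\exp(-E\log\hat q)$.

**Theorem 17.** *Let $q$ be a prime power, $D=q+1$ and $n=q^2+q+1$. There is a symmetric ergodic $P$ on $n$ states such that $\mathsf{lamp}((\frac12,\frac12),P)$ has forward perplexity at most $2D$, while every backward GLAMP has perplexity at least $D^{5/4}/2$. The ratio is at least $n^{1/8}/4$.*

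*Proof.* Let the states be the points of the projective plane over $\mathbb F_q$. Put $P(x,y)=1/D$ when $x\cdot y=0$, and $P(x,y)=0$ otherwise. Each realized forward transition has probability at least $1/(2D)$, which gives the first bound.

Two distinct lines meet in one point, so $P^2$ has entries $1/D$ on the diagonal and $1/D^2$ elsewhere. Hence the entries of $P^j$ are at most $1/D$ for $j\ge1$, and at most $2/D^2$ for $j\ge3$.

The forest is almost surely a single tree: if $W_{t+1}=W_{t+2}=1$, then all later times descend from $t$. Given the tree, $(X_i,X_0)$ has law $\pi(x)P^{\delta_i}(x,y)$, where $\delta_i$ is the distance from $0$ to $i$. Thus $E\hat q\le1/D$.

On the event $\{W_1=2,\ W_2=1\}$, we have $\delta_1\ge2$. Every $i\ge2$ then descends from $1$, so $\delta_i\ge3$. Let $J$ be the indicator that this event holds and $X_0\neq X_1$. Then
$$EJ\ge\frac14\Big(1-\frac1D\Big),\qquad E[\hat qJ]\le\frac14\cdot\frac2{D^2}.$$
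So $E[\hat q\,D^{1+J}]\le3/2$. By Jensen's inequality, the perplexity is at least $\frac23D^{1+EJ}$. Since $D^{1/(4D)}<1.1$, this exceeds $D^{5/4}/2$. Finally, $n\le D^2$. ∎

## 6. Discussion

One might hope that the reversal of a LAMP is usually at least a GLAMP. For a wide class of processes, the extra matrices add no new cases.

**Theorem 18.** *Suppose $P$ is normal or $k=\infty$. If the reversal of $\mathsf{lamp}(w,P)$ is a GLAMP, of finite or infinite order, then the process is trivial or appears in Theorem 4.*

*Proof.* Assume the process is nontrivial. A GLAMP reversal is additive, so Lemma 8 excludes $k=\infty$. Additivity also means that the backward conditional expectation is the projection onto $L_{[1,\infty)}$. For normal $P$, Lemma 9 then shows that the reversal is $\mathsf{lamp}(w,P^*)$. ∎

This covers all ergodic random walks on undirected graphs and on finite abelian groups. We have not determined which LAMPs of finite order with a non-normal matrix have a GLAMP reversal.

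## 7. Conclusions

The class of higher-order Markov processes is closed under time reversal. Its LAMP subclass loses this property almost entirely: beyond the trivial cases, only urns, coins and rotors can be run in both directions. For every other LAMP of finite order, the likelihood reveals which way the sequence was generated.

Two questions remain besides the non-normal case above. One is how many observations the direction test needs near the three families. The other is whether continuous state spaces admit irreversible examples other than the rotor.
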